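# Epsilon-subgradient descent methods: linear convergence under mean growth, and the exact constant-stepsize rate under a Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson proved that epsilon-subgradient descent methods, with stepsizes bounded away from zero and infinity, converge R-linearly on convex functions satisfying an inverse growth condition. These methods include the resolvent method and the serious steps of the proximal bundle method. We reach the same conclusion, in Hilbert space, from a strictly weaker hypothesis: a Łojasiewicz inequality with exponent 1/2 that need hold only on average over the levels of the function. On the real line this hypothesis is also necessary. When the inequality holds pointwise and the stepsize is constant, we find the exact worst-case convergence factor in closed form, for every stepsize and every descent parameter $m$. Under inverse growth with modulus $\mu$, for fixed $m$ and constant stepsize $t$, we show that the worst factor over all dimensions is $1-(1+o(1))\,t/(\sqrt2\mu)$ as $t/\mu\to0$. Robinson's bound is $1-(1+o(1))\,mt/(2\mu)$. Null steps are not counted.

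**Key words.** epsilon-subgradient – proximal point method – bundle method – Łojasiewicz inequality – worst-case rate

## 1. Introduction

This paper concerns the speed of $\epsilon$-subgradient descent methods for minimizing a closed proper convex function $f$ on a real Hilbert space $H$. Such a method moves along an approximate subgradient, with a stepsize in an interval $[t_*,t^*]\subset(0,\infty)$, and must realize a fraction $m\in(0,1]$ of the predicted decrease. The precise definition is in Sect. 2. We measure convergence of the iterates $x_n$ to a limit $x_*$ by the factor
$$\mathcal R=\limsup_{n\to\infty}\|x_n-x_*\|^{1/n},$$
so that R-linear convergence means $\mathcal R<1$.

Throughout, $f_*=\inf f$ is finite, $\phi=f-f_*$, and $X_*$ is the set of minimizers. Robinson [15, Theorem 3] took $H=\mathbb R^d$ and assumed the *inverse growth condition* with modulus $\mu>0$: the set $X_*$ is nonempty, and $\operatorname{dist}(x,X_*)\le\mu\|g\|$ whenever $g\in\partial f(x)$ lies in a fixed neighborhood of the origin. His proof gives
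$$\mathcal R\le\theta:=\Big(1-\frac{m\,t_*}{\mu+t_*}\Big)^{1/2}.$$
We weaken the hypothesis and sharpen the conclusion, using the following quantities.

**Definition 1.** *For $r>0$ let $s(r)=\inf\{\|g\| : g\in\partial f(x),\ \phi(x)\ge r\}$, and put*
$$\nu(f)=\limsup_{r\downarrow0}\frac{2r}{s(r)^2},\qquad \bar\nu(f)=\limsup_{r\downarrow0}\frac1{\log(1/r)}\int_r^1\frac{2u}{s(u)^2}\,\frac{du}{u}.$$
*We say that $f$ satisfies the* mean growth condition *if $\bar\nu(f)<\infty$.*

The function $s$ is nondecreasing, with values in $[0,\infty]$. Finiteness of $\nu(f)$ expresses the Łojasiewicz inequality with exponent 1/2, also called the Polyak–Łojasiewicz inequality. In particular, $\nu(f)\le\nu$ if $\phi(x)\le(\nu/2)\|g\|^2$ whenever $g\in\partial f(x)$. Inverse growth gives $\phi(x)\le\|g\|\operatorname{dist}(x,X_*)\le\mu\|g\|^2$ for small $g\in\partial f(x)$, and therefore
$$\bar\nu(f)\le\nu(f)\le2\mu .$$
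For a positive definite quadratic, $\bar\nu(f)$, $\nu(f)$ and the least $\mu$ coincide.

For convex functions, error bounds, quadratic growth and the Polyak–Łojasiewicz inequality are equivalent up to constants [4, 9]. Conditions of this kind are also necessary for a uniform contraction at each step of gradient-type methods [14, 16]. Later linear rates for serious steps rest on such conditions. These include the results of Du and Ruszczyński [10], of Díaz and Grimmer [8], and, for weakly convex functions, of Atenas, Sagastizábal, Silva and Solodov [1].

The estimates for serious steps known to us treat one step at a time, and so guarantee progress only in proportion to $m$. This remains so in the recent papers of Liao and Zheng [11] and of Lin and Zhang [12]. For example, if $\phi\ge(c/2)\operatorname{dist}(\cdot,X_*)^2$ and the stepsize is $t$, then [12, Proposition 4.1] contracts $\phi$ by the factor $1-m\min\{1/2,\,ct/4\}$.

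More is known for exact resolvent steps. Luque [13] obtained the factor $(1+t^2/\mu^2)^{-1/2}$ under inverse growth. Chen, Chewi, Salim and Wibisono [5, Theorem 9] found the optimal contraction $(1+t/\nu)^{-2}$ of $\phi$ for differentiable functions satisfying the Polyak–Łojasiewicz inequality; see [17] for proximal gradient steps.

We prove the following for the whole class of methods.

- The mean growth condition implies R-linear convergence. It can hold when $\nu(f)=\infty$, and on the real line it is necessary for R-linear convergence of all methods in the class. If $\bar\nu(f)\le\nu$ and $m$ is fixed, then $\mathcal R\le1-(1-o(1))\,t_*/\nu$ as $t_*/\nu\to0$, uniformly in $t^*$. The leading term is optimal and does not involve $m$.

- If $\nu(f)\le\nu$ and the stepsize is a constant $t$, then the largest possible value of $\mathcal R$ is exactly
$$\rho=\frac{1+\tau+\tau\sqrt{k(2+\tau+k)}}{(1+\tau)^2+k\tau},\qquad \tau=\frac t\nu,\quad k=\frac{1-m}{m}\,\tau .$$
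With $m=0.1$ and $\mu=\nu=100t$, the factor $\theta$ corresponds to about 4650 steps per decimal digit, and $\rho$ to about 350.

- Under inverse growth, with $m$ fixed and constant stepsize $t$, the supremum of $\mathcal R$ over all functions and all dimensions is $1-(1+o(1))\,t/(\sqrt2\mu)$ as $t/\mu\to0$.

All our upper bounds allow variable stepsizes, but we do not determine the exact factor when $t_*<t^*$ and $m<1$. As in [15], only the serious steps of a bundle method are counted.

Three sections follow. Section 2 defines the methods and relates them to distances from level sets. Section 3 proves the rate estimates, ending with the main result, Theorem 5. Section 4 establishes their sharpness.

## 2. The class of descent methods

We use the class of [15], which is drawn from that of Correa and Lemaréchal [6]. Starting from $x_0\in\operatorname{dom}f$, the iterates satisfy
$$x_{n+1}=x_n-t_ng_n,\qquad g_n\in\partial_{\epsilon_n}f(x_n).\tag{1}$$
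Here $\epsilon_n\ge0$, and the inclusion means that $f(z)\ge f(x_n)+\langle g_n,z-x_n\rangle-\epsilon_n$ for all $z$. We require
$$0<t_*\le t_n\le t^*<\infty\tag{2}$$
and, for a fixed $m\in(0,1]$,
$$f(x_{n+1})\le f(x_n)-m\big(t_n\|g_n\|^2+\epsilon_n\big).\tag{3}$$

For example, let $\hat f\le f$ be a closed proper convex model and let $x_{n+1}=(I+t_n\partial\hat f)^{-1}(x_n)$. Then (1) holds with $t_n\|g_n\|^2+\epsilon_n=f(x_n)-\hat f(x_{n+1})$, and (3) is the usual test for a serious step. The choice $\hat f=f$ gives the resolvent method, which satisfies (3) for every $m$.

We write
$$\phi_n=\phi(x_n),\qquad a_n=\phi_n-\phi_{n+1}\ge0,\qquad \ell_n=\phi_n-a_n/m,\qquad K=(m^{-1}-1)\,t^*,$$
and
$$L_r=\{x:\phi(x)\le r\},\qquad D_n(r)=\operatorname{dist}(x_n,L_r).$$
If some $\phi_n$ is zero, then (3) makes the sequence constant from that index on.

The first result is a known estimate for level sets; see [2, 3]. We include a short proof.

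**Theorem 1.** *Let $0<r<R$ and $s(r)>0$. Then for each $x\in H$,*
$$\operatorname{dist}(x,L_r)\le\operatorname{dist}(x,L_R)+\int_r^R\frac{du}{s(u)}.\tag{4}$$

*Proof.* Suppose first that $r<\phi(x)\le R$. Choose a finite $c\in(0,s(r)]$ and set
$$\sigma=(\phi(x)-r)/c^2,\qquad p=(I+\sigma\partial f)^{-1}(x),\qquad g=(x-p)/\sigma\in\partial f(p).$$
Then $\phi(x)-\phi(p)\ge\sigma\|g\|^2$. If $\phi(p)>r$, we would have $\|g\|\ge c$ and hence $\phi(p)\le r$, a contradiction. So $\lambda=(\phi(x)-r)/(\phi(x)-\phi(p))$ lies in $(0,1]$. By convexity $x+\lambda(p-x)\in L_r$, and
$$\lambda^2\|p-x\|^2\le\lambda^2\sigma\big(\phi(x)-\phi(p)\big)\le(\phi(x)-r)^2/c^2 .$$
Thus every point of $L_R$ is within $(R-r)/s(r)$ of $L_r$. Apply this to consecutive levels in a partition of $[r,R]$. As the mesh tends to zero, the resulting Riemann sums of the monotone function $1/s$ converge to the integral in (4). □

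The next result contains what we need to know about a single step.

**Theorem 2.** *Let (1) and (3) hold, with $t_n>0$. For each $z\in\operatorname{dom}f$, and each $r\ge0$ with $L_r\neq\emptyset$,*
$$t_n(\ell_n-\phi(z))\le\langle x_n-x_{n+1},\,x_{n+1}-z\rangle,\tag{5}$$
$$t_n(\ell_n-r)\le D_{n+1}(r)\,[D_n(r)-D_{n+1}(r)].\tag{6}$$
*If (2) also holds, then*
$$t_*(\phi_{n+1}-r)\le Ka_n+D_{n+1}(r)\,[D_n(r)-D_{n+1}(r)].\tag{7}$$

*Proof.* By (1) and (3),
$$\phi(z)\ge\phi_n-(t_n\|g_n\|^2+\epsilon_n)+\langle g_n,z-x_{n+1}\rangle\ge\ell_n+\langle g_n,z-x_{n+1}\rangle,$$
which is (5). Let $y$ and $z$ be the projections of $x_n$ and $x_{n+1}$ on $L_r$, and put $v=x_{n+1}-z$. Since $\langle y-z,v\rangle\le0$,
$$\langle x_n-x_{n+1},v\rangle=\langle x_n-y,v\rangle+\langle y-z,v\rangle-\|v\|^2\le D_n(r)D_{n+1}(r)-D_{n+1}(r)^2 .$$
Together with (5) this gives (6).

If $r\le\phi_{n+1}$, then (7) follows from (6), because $\ell_n=\phi_{n+1}-(m^{-1}-1)a_n$. If $r>\phi_{n+1}$, then $D_{n+1}(r)=0$ and the left side of (7) is negative. □

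## 3. Rate-of-convergence analysis

A single step may gain only the fraction $m$ of the predicted decrease. However, (6) shows that a step with a small gain brings the iterate closer to the lower level sets. We accumulate this second kind of progress over many steps.

The first estimate requires neither a growth condition nor an upper bound on the stepsizes.

**Theorem 3.** *For each $m\in(0,1]$ and $\gamma\in(0,1)$ there is a constant $C$, depending only on $m$ and $\gamma$, with the following property. If (1) and (3) hold with $t_n\ge t_*>0$, and if $\phi_N>0$, then*
$$Nt_*\le(1+\gamma)\int_{(1-\gamma)\phi_N}^{\phi_0}\frac{dr}{s(r)^2}+Ct_*\Big(1+\log\frac{\phi_0}{\phi_N}\Big).\tag{8}$$

*Proof.* Call the integral $T$. We may suppose that $N\ge1$ and $T<\infty$, so that $s(r)>0$ for $r>(1-\gamma)\phi_N$. Choose $\alpha\in(0,1/2)$, depending only on $\gamma$, with
$$(1-\alpha)^2\ge1-\gamma,\qquad(1-\alpha)^{-3}+\alpha(1-\alpha)^{-1}\le1+\gamma .$$
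The function $\omega(r)=s((1-\alpha)r)^{-2}$ is nonincreasing, and
$$\int_{(1-\alpha)\phi_N}^{\phi_0}\omega(r)\,dr\le T/(1-\alpha).\tag{9}$$

Fix $\eta\in(0,\alpha]$, to be chosen later, and divide $\{0,\dots,N-1\}$ into consecutive blocks as follows. For a block beginning at $i$, put $R=\phi_i$ and $r=(1-\eta)R$. The block ends at the first $n\ge i$ such that $n=N-1$ or one of the following holds:

(i) $\phi_{n+1}-r\le\alpha\eta R$;

(ii) $a_n\ge m\alpha^2\eta\,\phi_n$.

Denote this last index by $e$, and call $\eta R\,\omega(R)$ the *weight* of the block.

We first bound the length of a block by its weight. If $i\le n<e$, then both (i) and (ii) fail, so
$$\phi_{n+1}-\ell_n\le a_n/m<\alpha^2\eta R<\alpha(\phi_{n+1}-r).$$
Theorem 1 gives $0<D_{n+1}(r)\le(\phi_{n+1}-r)/s(r)$, and therefore $\ell_n-r\ge(1-\alpha)s(r)D_{n+1}(r)$. By (6),
$$D_n(r)-D_{n+1}(r)\ge(1-\alpha)\,t_*\,s(r).$$
Sum over $i\le n<e$, and use $D_i(r)\le\eta R/s(r)$ and $s(r)^{-2}\le\omega(R)$. The result is
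$$(e-i)\,t_*\le(1-\alpha)^{-1}\eta R\,\omega(R).\tag{10}$$

Next we add up the weights. A block that is not the final one and ends with (i) has $R-\phi_{e+1}\ge(1-\alpha)\eta R$. Its weight is therefore at most $(1-\alpha)^{-1}\int_{\phi_{e+1}}^R\omega$. The final block has weight at most $\int_{(1-\eta)R}^R\omega$. These intervals of integration do not overlap and lie in $[(1-\alpha)\phi_N,\phi_0]$. By (9), these blocks have total weight at most $(1-\alpha)^{-2}T$.

Each remaining block ends with (ii) and has $R/2\le r<\phi_e\le R$. The total weight of the remaining blocks is therefore at most
$$E(\eta)=\sum_{n<N:\ a_n\ge m\alpha^2\eta\phi_n}2\eta\,\phi_n\,\omega(\phi_n).$$
Let $J=\lceil8/(m\alpha^3)\rceil$ and $\eta_j=\alpha2^{-j}$ for $0\le j<J$. For fixed $n$, those $\eta_j$ that do not exceed $a_n/(m\alpha^2\phi_n)$ have sum at most twice that number. Hence
$$\sum_{j<J}E(\eta_j)\le\frac4{m\alpha^2}\sum_{n<N}a_n\,\omega(\phi_n)\le\frac4{m\alpha^2}\int_{\phi_N}^{\phi_0}\omega(r)\,dr\le\frac{8T}{m\alpha^2}.$$
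We can therefore choose $\eta$ among the $\eta_j$ so that $E(\eta)\le\alpha T$. By (10) and the choice of $\alpha$, the sum of $(e-i)t_*$ over all blocks is then at most $(1+\gamma)T$.

It remains to count one index for each block. Every block but the final one multiplies $\phi$ by at most $1-m\alpha^2\eta$. The number of blocks is thus at most $1+(m\alpha^2\eta)^{-1}\log(\phi_0/\phi_N)$. This proves (8) with $C=2^J/(m\alpha^3)$. □

A pointwise bound on $s$ allows a more precise estimate. For $\tau>0$ and $k\ge0$, let $\rho(\tau,k)$ be the solution in $[(1+\tau)^{-1},1)$ of
$$\big((1+\tau)\rho-1\big)^2=k\tau(1-\rho^2).\tag{11}$$
On that interval the left side increases from $0$ to $\tau^2$, while the right side is nonincreasing and tends to $0$. So the solution exists and is unique. It equals
$$\rho(\tau,k)=\frac{1+\tau+\tau\sqrt{k(2+\tau+k)}}{(1+\tau)^2+k\tau}.$$

We shall compare the iterates with a one-dimensional sequence. Bolte, Nguyen, Peypouquet and Suter [4] used such a comparison for descent methods with exact subgradients. Here the function values need not stay below those of the comparison sequence, so the induction also carries a distance to a moving level set.

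**Theorem 4.** *Let (1)–(3) hold, and suppose that $s(r)^2\ge2r/\nu$ for $0<r\le\phi_0$, where $0<\nu<\infty$. Put $\tau=t_*/\nu$, $k=K/\nu$ and $\rho=\rho(\tau,k)$. Then for all $n$,*
$$\phi_n\le\Big(1+\frac{2k}{\tau+k}\Big)\rho^{2n}\phi_0\tag{12}$$
*and*
$$\phi_{n+1}\le\Big(1-\frac{2m\tau}{1+2\tau}\Big)\phi_n.\tag{13}$$

*Proof.* We may assume $\phi_0>0$. Put $u_n=(2\nu\phi_n)^{1/2}$ and $\Delta_n(z)=D_n(z^2/(2\nu))$. For $0<z'\le z\le u_0$, Theorem 1 gives
$$\Delta_n(z)\le(u_n-z)_+,\qquad\Delta_n(z')\le\Delta_n(z)+z-z'.\tag{14}$$

By (6), $\ell_n\le z^2/(2\nu)+\Delta_n(z)^2/(4t_*)$. If $\phi_n>0$, take $z=u_n/(1+2\tau)$ and use (14) to get $\ell_n\le\phi_n/(1+2\tau)$. Since $\phi_{n+1}=(1-m)\phi_n+m\ell_n$, this proves (13).

For (12), define
$$y_n=\rho^nu_0,\qquad h_n=y_n-y_{n+1},\qquad z_n=h_n/\tau,\qquad w_n=y_{n+1}-z_n .$$
The sequences $h_n$ and $z_n$ are positive and decreasing, and $w_n\ge0$. Equation (11) says that $\tau w_n^2=k(y_n^2-y_{n+1}^2)$. Equivalently,
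$$(\tau+k)y_{n+1}^2=\tau z_n^2+ky_n^2+2w_nh_n.\tag{15}$$
We prove by induction that
$$k(u_n^2-y_n^2)+\big(\Delta_n(z_n)-h_n\big)_+^2\le w_n^2.\tag{16}$$
Whenever $u_n\le y_n$, (14) gives $\Delta_n(z_n)\le y_n-z_n=w_n+h_n$, so (16) holds. In particular it holds for $n=0$.

Assume (16) for $n$. Omit the subscript on $h_n,z_n,w_n$, and write $\Delta=\Delta_n(z)$ and $\Delta'=\Delta_{n+1}(z)$. Inequality (7), at the level $z^2/(2\nu)$, reads
$$(\tau+k)u_{n+1}^2\le\tau z^2+ku_n^2+2\Delta'(\Delta-\Delta').$$
From $2\Delta'(\Delta-h)\le(\Delta-h)_+^2+\Delta'^2$ we also have
$$2\Delta'(\Delta-\Delta')\le(\Delta-h)_+^2+h^2-(\Delta'-h)^2 .$$
Combine these two inequalities, subtract (15), and apply (16). This gives
$$(\tau+k)(u_{n+1}^2-y_{n+1}^2)\le(w-h)^2-(\Delta'-h)^2.\tag{17}$$
If $u_{n+1}\le y_{n+1}$, then both (16) and (12) hold for $n+1$. Suppose, then, that $u_{n+1}>y_{n+1}$. By (17), $|\Delta'-h|<|w-h|$.

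We claim that $w>h$. Otherwise $\Delta'>w$, while (14) gives $\Delta'-w\le u_{n+1}-y_{n+1}$. The right side of (17) is then
$$(\Delta'-w)(2h-w-\Delta')\le2h(u_{n+1}-y_{n+1}).$$
The left side is strictly larger, because $\tau(u_{n+1}+y_{n+1})>2\tau z=2h$. This contradiction proves the claim.

Now put
$$a=\Delta'-h,\qquad b=w-h,\qquad c=(z_n-z_{n+1})+(h_n-h_{n+1}).$$
Then $b>|a|$, $c>0$ and $w_{n+1}=b+c$. By (14), $\Delta_{n+1}(z_{n+1})-h_{n+1}\le a+c$. Therefore
$$w_{n+1}^2-\big(\Delta_{n+1}(z_{n+1})-h_{n+1}\big)_+^2\ge(b+c)^2-(a+c)^2\ge b^2-a^2\ge(\tau+k)(u_{n+1}^2-y_{n+1}^2),$$
where the last step is (17). This implies (16) for $n+1$. It also implies
$$(\tau+k)(u_{n+1}^2-y_{n+1}^2)\le w_{n+1}^2=(k/\tau)(1-\rho^2)y_{n+1}^2\le2k\,y_{n+1}^2,$$
since $1-\rho\le\tau$. That is (12) for $n+1$. □

With $\nu=2\mu$, the factor in (13) is Robinson's $\theta^2$. The improvement comes from the estimates (8) and (12), which span many steps. We can now prove the main result.

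**Theorem 5.** *Let $f$ be a closed proper convex function on $H$ that is bounded below and satisfies the mean growth condition. Let $\{x_n\}$ satisfy (1)–(3). Then $\{x_n\}$ converges in norm, and R-linearly, to a minimizer of $f$. Moreover:*

*(a) For every $\gamma\in(0,1)$, with $C=C(m,\gamma)$ as in Theorem 3,*
$$\mathcal R\le\exp\Big(-\frac{t_*}{(1+\gamma)\bar\nu(f)+2Ct_*}\Big).$$

*(b) If $\nu(f)\le\nu$, where $0<\nu<\infty$, then*
$$\mathcal R\le\min\Big\{\rho\Big(\frac{t_*}\nu,\frac K\nu\Big),\ \Big(1-\frac{2mt_*}{\nu+2t_*}\Big)^{1/2}\Big\}.$$

*(c) If $f$ satisfies the inverse growth condition with modulus $\mu$, then (b) applies with $\nu=2\mu$, and in addition*
$$\mathcal R\le\Big(1+\frac{t_*}\Lambda\Big)^{-1/2},\qquad\Lambda=K+\frac\mu{\sqrt2}\Big(1+\sqrt{K/\mu}\Big)^{3/2}.$$

*Proof.* We may assume that every $\phi_n$ is positive. Let $q=\limsup\phi_n^{1/(2n)}$. By (1)–(3),
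$$\|x_{n+1}-x_n\|^2\le t^*\phi_n/m .$$
If $q<1$, summing this geometric bound on the step lengths shows that $\{x_n\}$ converges with $\mathcal R\le q$. The limit is a minimizer by lower semicontinuity. It therefore suffices to prove the three bounds for $q$.

(a) Take $\nu'>\bar\nu(f)$. For $0<r\le\phi_0$ we have $\int_r^{\phi_0}s^{-2}\le(\nu'/2)\log(1/r)+O(1)$. Then (8) gives
$$nt_*\le\big[(1+\gamma)\nu'/2+Ct_*\big]\log(1/\phi_n)+O(1).$$
Divide by $n$, let $n\to\infty$, and then let $\nu'\downarrow\bar\nu(f)$. This proves (a). In particular $q<1$ and $\phi_n\to0$.

(b) For each $\nu'>\nu$, Theorem 4 applies with $\nu'$ to a tail of the sequence. Let $\nu'\downarrow\nu$.

(c) The argument remains valid if $K$ is increased. So we assume $K>0$ and obtain the case $K=0$ as a limit. Put $\xi_n=\operatorname{dist}(x_n,X_*)$ and $P_n=\xi_n^2/2+K\phi_n$. Inequality (7) with $r=0$ gives
$$P_n-P_{n+1}\ge t_*\phi_{n+1}.\tag{18}$$
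An estimate of this type appears in the last part of Robinson's proof. We pair it with one for the Moreau envelope, whose use as a potential is familiar from [7].

Let $\sigma=(K\mu)^{1/2}$ and
$$M(x)=\min_z\{\phi(z)+\|z-x\|^2/(2\sigma)\}.$$
Let $p$ attain this minimum for $x=x_{n+1}$, and put $g=(x_{n+1}-p)/\sigma$. Then $g=\nabla M(x_{n+1})\in\partial f(p)$, and $\sigma\|g\|^2\le\phi_{n+1}-\phi(p)$. Thus $g\to0$ as $n\to\infty$. For large $n$, inverse growth at $p$ yields $\xi_{n+1}\le(\mu+\sigma)\|g\|$. Using (5) with $z=p$, and then the convexity of $M$, we get
$$t_*\sigma\|g\|^2-Ka_n\le\sigma\langle x_n-x_{n+1},g\rangle\le\sigma\,[M(x_n)-M(x_{n+1})].$$
So for large $n$ the quantity $Q_n=M(x_n)+(K/\sigma)\phi_n$ satisfies
$$Q_n-Q_{n+1}\ge\frac{t_*\,\xi_{n+1}^2}{(\mu+\sigma)^2},\qquad0\le Q_n\le(1+K/\sigma)\phi_n.\tag{19}$$

Put $A=(\mu+\sigma)\big((1+K/\sigma)/2\big)^{1/2}$, so that $\Lambda=K+A$. Define
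$$V_n=P_n+\frac{(\mu+\sigma)^2}{2\Lambda}\,Q_n .$$
Then $K\phi_n\le V_n\le\xi_n^2/2+(K+A^2/\Lambda)\phi_n\le\xi_n^2/2+\Lambda\phi_n$. By (18) and (19), for large $n$,
$$V_n-V_{n+1}\ge\frac{t_*}\Lambda\big(\Lambda\phi_{n+1}+\xi_{n+1}^2/2\big)\ge\frac{t_*}\Lambda V_{n+1}.$$
Hence $q^2\le(1+t_*/\Lambda)^{-1}$. □

Part (b) with $\nu=2\mu$ shows that Theorem 5 contains Robinson's estimate for every choice of the parameters. The additional bound in (c) is aimed at small stepsizes. For the resolvent method with constant stepsize $t$ it reads $\mathcal R\le(1+\sqrt2\,t/\mu)^{-1/2}$, which is below Luque's factor exactly when $t<\sqrt2\mu$.

## 4. Sharpness of the rates

We first show that the factor $\rho$ is attained. It can also be approached with cutting-plane models that are exact at the current iterate, as bundle models usually are.

**Theorem 6.** *Let $m\in(0,1]$ and $t,\nu>0$. Put $\tau=t/\nu$, $\kappa=m^{-1}-1$ and $\rho=\rho(\tau,\kappa\tau)$.*

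*(a) For $f(x)=x^2/(2\nu)$ on $\mathbb R$, the sequence $x_n=\rho^n$ satisfies (1) and (3) with $t_n=t$.*

*(b) Suppose $m<1$ and $(1+\tau)^{-1}<\beta<\rho$. Then there are a finite convex $f$ on $\mathbb R^2$ with $\nu(f)\le\nu$ and a sequence with $\mathcal R=\beta$ that satisfies (1) and (3) with $t_n=t$. Each of its steps is the resolvent step for a maximum of two cutting planes of $f$, one of which is taken at $x_n$.*

*Proof.* (a) Let $z_n=(x_n-x_{n+1})/\tau$, and let $\hat f$ be the tangent to $f$ at $z_n$. Its slope is $(x_n-x_{n+1})/t$, so its resolvent maps $x_n$ to $x_{n+1}$. By (11),
$$f(x_{n+1})-\hat f(x_{n+1})=\frac{(x_{n+1}-z_n)^2}{2\nu}=\kappa\,[f(x_n)-f(x_{n+1})].$$
This is (3) with equality.

(b) For $B>0$ let
$$f(y,w)=\frac{y^2+w^2}{2\nu}+B\,(y^2-w)_+ .$$
This function is strongly convex with modulus $1/\nu$, so $\nu(f)\le\nu$. Put $y_n=\beta^ny_0$ with $y_0>0$, and $x_n=(y_n,y_n^2)$. Then
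$$p_n:=(x_n-x_{n+1})/\tau=\big(z_n,\ z_n(y_n+y_{n+1})\big),\qquad z_n=(1-\beta)y_n/\tau\in(0,y_{n+1}).$$
Thus $p_n$ lies in the region $w>y^2$, and $\nabla f(p_n)=(x_n-x_{n+1})/t$. The cutting plane at $p_n$ underestimates $f(x_{n+1})$ by
$$\frac{\|x_{n+1}-p_n\|^2}{2\nu}=\frac{y_n^2}{2\nu}\Big[\Big(\beta-\frac{1-\beta}\tau\Big)^2+O(y_n^2)\Big].$$
Since $\beta<\rho$, we have $(\beta-(1-\beta)/\tau)^2<\kappa(1-\beta^2)$. For small $y_0$ this error is therefore at most $\kappa[f(x_n)-f(x_{n+1})]$ for all $n$.

The cutting plane at $x_n$ with subgradient $x_n/\nu+B(2y_n,-1)$ underestimates $f(x_{n+1})$ by at least $B(1-\beta)^2y_n^2$. For large $B$, independent of $n$, the maximum of the two planes thus agrees near $x_{n+1}$ with the plane at $p_n$. Its resolvent maps $x_n$ to $x_{n+1}$, and (3) holds. □

Part (b) concerns admissible models; it does not assert that a particular sequence of null steps generates them.

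By Theorems 5(b) and 6(a), $\rho$ is the exact worst-case factor for constant stepsize. There is also a nonasymptotic version. Under the hypotheses of Theorem 4 with $t_*=t^*$, the worst value of $\phi_n/\phi_0$ lies between $\rho^{2n}$ and $(3-2m)\rho^{2n}$, for every $n$. Moreover, the quadratic has $\bar\nu(f)=\nu$ and $\rho\ge1-\tau$, so the leading term $t_*/\bar\nu(f)$ in Theorem 5(a) cannot be increased.

When only the modulus $\mu$ is prescribed and the stepsize is small, quadratics are no longer the worst case.

**Theorem 7.** *Let $0<t<\mu/\sqrt2$ and $\beta=(1-\sqrt2\,t/\mu)^{1/2}$. For every sufficiently large $d$ there is a closed proper convex function on $\mathbb R^d$ that satisfies the inverse growth condition with modulus $\mu$ and has a resolvent sequence, with stepsize $t$, for which $\mathcal R=\beta$.*

*Proof.* Index the coordinates by $j=0,\dots,d-1$. Let the $j$th coordinate of $v_n$ be $\beta^i$, where $i$ is the least integer with $i\ge n$ and $i\equiv j\pmod d$. Each coordinate of $v_n$ is positive and nonincreasing in $n$. Also $v_{n+1}=\beta Sv_n$, where $S$ is the cyclic shift. Put
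$$x_n=t\sum_{i\ge n}v_i,\qquad F_n=t\sum_{i\ge n}\|v_i\|^2,\qquad(x_\infty,F_\infty)=(0,0).$$
Then $\|x_n\|=\beta^n\|x_0\|$ and $\|v_n\|=\beta^n\|v_0\|$.

The points $(x_n,F_n)$, $0\le n\le\infty$, form a compact set. Let $f(x)$ be the least $F$ for which $(x,F)$ is in their convex hull, and $+\infty$ if there is none. Then $f$ is closed, proper and convex, and its only minimizer is $0$.

For fixed $n$ we have
$$F_l-\langle v_n,x_l\rangle=t\sum_{i\ge l}\langle v_i-v_n,v_i\rangle .$$
The summands are nonnegative for $i\le n$ and nonpositive for $i>n$, so this expression is least at $l=n+1$. Hence $v_n\in\partial f(x_{n+1})$. As $x_n-x_{n+1}=tv_n$, the sequence $\{x_n\}$ is a resolvent sequence.

Now let $g\in\partial f(x)$ with $x\ne0$. Write $(x,f(x))$ as a finite convex combination, with positive weights, of points $(x_l,F_l)$. Every index used minimizes $F_l-\langle g,x_l\rangle$, and one of them has $\|x_l\|\ge\|x\|$. That index is finite. Comparing it with $l+1$ gives $\|v_l\|^2\le\langle g,v_l\rangle$, so $\|v_l\|\le\|g\|$. Therefore
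$$\|x\|\le\|x_l\|\le\frac{\|x_0\|}{\|v_0\|}\,\|g\| .$$
The $j$th coordinates of $v_0$ and $x_0$ are $\beta^j$ and $t\beta^j\big[j+1+d\beta^d/(1-\beta^d)\big]$. As $d\to\infty$,
$$\frac{\|x_0\|^2}{\|v_0\|^2}\to t^2\,\frac{\sum_{j\ge0}(j+1)^2\beta^{2j}}{\sum_{j\ge0}\beta^{2j}}=\frac{t^2(1+\beta^2)}{(1-\beta^2)^2}=\frac{1+\beta^2}2\,\mu^2<\mu^2 .$$
So inverse growth holds with modulus $\mu$ for all large $d$. □

Resolvent sequences satisfy (3) for every $m$. For fixed $m$ and constant stepsize $t$, the constant in Theorem 5(c) satisfies $\Lambda/\mu\to1/\sqrt2$ as $t/\mu\to0$. Theorems 5(c) and 7 thus show that the worst factor under inverse growth, over all dimensions, is $1-(1+o(1))\,t/(\sqrt2\mu)$.

Finally we examine the mean growth condition itself.

**Theorem 8.** *(a) There is a finite convex function on $\mathbb R$, with a unique minimizer, for which $\bar\nu(f)=1$ and $\nu(f)=\infty$. In particular, it does not satisfy the inverse growth condition.*

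*(b) Let $f$ be a closed proper convex function on $\mathbb R$ that has a minimizer, and let $t>0$. The resolvent method with stepsize $t$ converges R-linearly from every point of $\operatorname{dom}f$ if and only if $f$ satisfies the mean growth condition.*

*Proof.* (a) Let $b_j=\exp(-j^3)$ for $j\ge2$. The intervals $(b_j,jb_j]$ are disjoint. Define $\hat s(r)=(2b_j)^{1/2}$ on the $j$th interval, and $\hat s(r)=(2r)^{1/2}$ for all other $r>0$. This function is nondecreasing and left continuous. Its reciprocal is integrable near $0$, because $\sum_j jb_j^{1/2}<\infty$. The equation
$$|x|=\int_0^{f(x)}\frac{dr}{\hat s(r)}$$
therefore defines a finite even convex function, with unique minimizer $0$ and with $s=\hat s$.

At $r=jb_j$ we have $2r/s(r)^2=j$, so $\nu(f)=\infty$. On the other hand, the $j$th interval adds at most $j$ to $\int2s^{-2}$, compared with $\int du/u$. Only indices $j=O(\log^{1/3}(1/r))$ affect the integral over $[r,1]$. Thus
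$$\int_r^1\frac{2\,du}{s(u)^2}=\log(1/r)+O\big(\log^{2/3}(1/r)\big),$$
and $\bar\nu(f)=1$.

(b) Sufficiency is part of Theorem 5. For necessity, let $b=\sup X_*$, and suppose that $\operatorname{dom}f$ contains a point $x_0>b$. For $0<r<\phi(x_0)$, let $s_+(r)$ be the left derivative of $f$ at the point of $(b,x_0)$ where $\phi=r$.

The resolvent sequence from $x_0$ is nonincreasing and tends to $b$. On $(x_{n+1},x_n)$ we have $f'\ge(x_n-x_{n+1})/t$ almost everywhere, so
$$\int_{\phi_{n+1}}^{\phi_n}\frac{dr}{s_+(r)^2}=\int_{x_{n+1}}^{x_n}\frac{dx}{f'(x)}\le t .$$
Consequently $\int_{\phi_n}^{\phi_0}s_+^{-2}\le nt$. By convexity $\phi_n\le\phi_0(x_n-b)/(x_0-b)$. R-linear convergence then gives $\phi_n\le r$ for some $n=O(\log(1/r))$. Hence $\int_r^{\phi_0}s_+^{-2}=O(\log(1/r))$.

The same argument applies to the corresponding function $s_-$ on the left of $X_*$. If either side contains no point of $\operatorname{dom}f$, take the corresponding function to be $+\infty$. For small $r$ we have $s(r)^{-2}\le s_+(r)^{-2}+s_-(r)^{-2}$, and so $\bar\nu(f)<\infty$. □
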